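# Optimal Closed Palettes for Pixel Labeling with Tree Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel labeling problems whose data and smoothness terms are distances in a tree of $L$ labels can be solved exactly with the equivalent of $O(\log L)$ min cuts. The solution is a spatially coherent clustering, but the number of clusters cannot be prescribed. We ask whether global optimality survives when at most $K$ labels may be used. It does if the palette of labels is required to be closed under lowest common ancestors; without this condition the problem is NP-hard.

For gray levels, where the tree is a path and every palette is closed, we find an optimal palette and labeling with the equivalent of $O(K\log^2L)$ min cuts. For closed palettes in arbitrary trees we give an exact polynomial-time algorithm. When the pixel weights are integers with sum $\Lambda$, we also give a $(1+\varepsilon)$-approximation that uses the equivalent of $O(\log L+\varepsilon^{-7}\log\Lambda)$ min cuts. Under the Strong Exponential Time Hypothesis, exact solutions on general neighborhood systems need nearly quadratic time, even for $K=5$ and trees of logarithmic depth.

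## 1. Pixel Labeling with a Label Budget

Quantization and segmentation both describe an image using a few labels drawn from a large set. This involves two decisions: which labels to use, and where to put them. For one-dimensional labels the first can be made optimally if spatial coherence is ignored, and the second can be made optimally with graph cuts once the labels are fixed. The joint problem is usually handled by alternating between the two. We show how to solve it for the tree-metric energy of Felzenszwalb, Pap, Tardos and Zabih [11].

Let $T$ be a rooted tree whose $L\ge2$ nodes are the labels. Its edges have positive lengths $w_e$, and $d$ is the resulting metric. Each of $n$ pixels has an observation $o_i$, which is a node of $T$. A labeling $x$ has energy

$$E(x)=\sum_{i=1}^n\lambda_i\,d(x_i,o_i)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,d(x_i,x_j).\tag{1}$$

The weights $\lambda_i,\lambda_{ij}$ are non-negative, and the neighborhood system $\mathcal N$ is an arbitrary graph.

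### 1.1. The energy minimization problem

A *palette* is a nonempty set $P$ of labels. We write $E(P)$ for the least energy of a labeling with values in $P$. A palette is *closed* if it contains the lowest common ancestor of any two of its members. Given $1\le K\le L$, we want a palette and a labeling that attain

$$\mathrm{OPT}_K=\min\{E(P): P\text{ is closed and }|P|\le K\}.$$

When $T$ is a path rooted at one end, every palette is closed. In a general tree, a palette of $K$ labels becomes closed after adding at most $K-1$ more. So $\mathrm{OPT}_{2K-1}$ is at most the energy of every labeling with $K$ distinct values, closed or not.

### 1.2. Application: choosing the number of clusters

In [11] the tree is a hierarchical clustering of the colors in an image, with tens of thousands of nodes. Raising $\lambda_{ij}$ smooths the output locally, but distant regions remain free to use different labels. A closed palette is a smaller hierarchy inside $T$, so our problem asks for the hierarchy of at most $K$ clusters that best explains the image.

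It is not enough to minimize (1) and then cluster the result. Take two labels $0,1$ at distance 1, and three pixels with observations $0,1,1$ and weights $3,2,2$. Join the first two pixels with weight 3. The unique minimizer of (1) is $(0,0,1)$, whose weighted median is 0. Yet the constant labeling 0 has energy 4, while the constant labeling 1 has energy 3.

### 1.3. Summary of our results

Let $m=n+|\mathcal N|$, and let $f(m)\ge m$ bound the time for a min cut on a graph of size $m$. We assume that $f(m)/m$ is nondecreasing, that $f(2m)=O(f(m))$, and that arithmetic takes unit time. A family of cuts is *equivalent to $q$ min cuts* if it takes $O(qf(m))$ time. We write $k$ for the depth of $T$, counted in edges.

The energy of a closed palette splits into terms that each depend on just two labels. This gives an exact algorithm with at most $Lk$ min cuts to choose the palette (section 3). Our main work is to avoid computing that many cuts on the whole image.

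- **Paths (section 4).** The exact optimum takes $O(K(f(m)+L)\log^2L)$ time. For integer weights and lengths it also takes $O((f(m)+L)\log^3L\log U)$ time for any $K$, where $U=2+\mathrm{OPT}_1$. Moreover, $\mathrm{OPT}_K$ is convex in $K$.
- **Arbitrary trees (section 5).** For integer $\lambda_i$ with sum $\Lambda$, we reach $(1+\varepsilon)\mathrm{OPT}_K$ with the equivalent of $O(\log L+\varepsilon^{-7}\log\Lambda)$ min cuts.
- **Lower bounds (section 6).** Without closure the problem has no polynomial-time approximation scheme unless P = NP. With closure, the Strong Exponential Time Hypothesis (SETH) rules out exact algorithms with time $O((m+L)^{2-\gamma})$ for any $\gamma>0$.

For polynomially bounded integer inputs one can take $f(m)=m^{1+o(1)}$ [5]. On such inputs, with logarithmic depth and fixed $K\ge5$, the exact problem therefore has time exponent 2 under SETH, while any fixed accuracy is reached in almost-linear time.

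## 2. Related Work

### 2.1. Limiting the number of labels

Without smoothness terms our problem is a form of $K$-median. On a line, $K$-median and $K$-means are solved quickly using a Monge inequality [21, 2, 14]. On a tree, $K$-median is solved by dynamic programming [19]. We reuse these dynamic programs and the search techniques of [1, 2]. The difference is that each of their table entries, normally a prefix sum, is now a min cut on the image.

With smoothness terms, the closest problems are the free quantum TV model of Shen and Kang [18] and the spatially regularized quantization of Chaux et al. [8]. Both are treated by two-step iterations, as is the clustering energy of [22]. Label costs have been approached with expansion moves [10], and unknown region values with convex relaxations [3]. These methods do not guarantee a global optimum. We know of no earlier polynomial-time algorithm for our problem when $K$ is part of the input, even on a path.

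### 2.2. Exact algorithms for tree metrics

Kolen [17] minimized (1) with $O(L)$ min cuts. Hochbaum [15] gave a faster method for paths; see also [7]. We use the following result as a subroutine.

**Theorem 2.1** (Felzenszwalb, Pap, Tardos and Zabih [11]; see also [13]) *A minimizer of (1) over all labelings can be found in $O((f(m)+L)\log L)$ time.*

Lemma 3.1 below is a standard fact about parametric cuts [12]. Theorem 3.2 is the coarea argument of Gridchyn and Kolmogorov [13], applied to the tree induced by a palette. We prove both in the form we need.

## 3. The Exact Algorithm

Let $T_b$ be the subtree rooted at $b$, and let $E_0(a)$ be the energy of the constant labeling $a$. A *link* is a pair $(a,b)$ in which $a$ is a proper ancestor of $b$. There are at most $Lk$ links.

For a set $S$ of pixels, let $F_{ab}(S)$ be the change in energy when we start from the constant labeling $a$ and give $S$ the label $b$. One min cut computes

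$$g(a,b)=\min_S F_{ab}(S).$$

A closed palette $P$ has a *top* label $t$, which is an ancestor of all the others. The *links of $P$* join each other label to its nearest proper ancestor in $P$. We will prove that

$$E(P)=E_0(t)+\sum_{(a,b)\text{ a link of }P}g(a,b).\tag{2}$$

The algorithm computes $g$ for all links and minimizes (2) from the leaves upward. Let $H(a,j)$ be the least sum of link values over closed palettes with top $a$ and at most $j$ labels. Such a palette meets the subtree of each child $u$ of $a$ in a set that is empty or closed, and these sets can be chosen independently. Hence, with $J(u,0)=0$,

$$J(u,j)=\min\Big\{0,\ \min_{b\in T_u}\big(g(a,b)+H(b,j)\big)\Big\},\qquad H(a,j)=\min_{\sum_uj_u\le j-1}\ \sum_uJ(u,j_u).\tag{3}$$

The optimum is $\min_a\big(E_0(a)+H(a,K)\big)$.

### 3.1. Proof of correctness

Write $\lambda(S)=\sum_{i\in S}\lambda_i$, and let $\mathrm{cut}(S)$ be the weight of the neighbor pairs with exactly one end in $S$. For a vector $s\in\mathbb R^n$ and a pixel set $O$, define

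$$\psi_s(S)=\sum_{i\in S}s_i+\mathrm{cut}(S),\qquad \phi_O(S)=\lambda(S\,\triangle\,O)+\mathrm{cut}(S).$$

For an edge $e$ of $T$, let $O_e$ be the pixels whose observation lies below $e$, and let $\mu_e=\lambda(O_e)$. Set $s^e_i=-\lambda_i$ for $i\in O_e$ and $s^e_i=\lambda_i$ otherwise. Then $\phi_{O_e}=\psi_{s^e}+\mu_e$. If $X_e$ is the set of pixels that $x$ labels below $e$, expanding each distance into edges gives

$$E(x)=\sum_e w_e\,\phi_{O_e}(X_e).\tag{4}$$

Let $\pi(a,b)$ be the path of a link, and let $s^{ab}$ be the length-weighted average of $s^e$ over this path. By (4),

$$F_{ab}=\sum_{e\in\pi(a,b)}w_e\psi_{s^e}=d(a,b)\,\psi_{s^{ab}}.$$

If $e'$ lies below $e$, then $s^e\le s^{e'}$ coordinatewise. If $e$ and $e'$ are incomparable, then $s^e+s^{e'}\ge0$.

**Lemma 3.1** *Let $R$ minimize $\psi_s$ and let $S$ be any set. If $s'\ge s$, then $\psi_{s'}(S\cap R)\le\psi_{s'}(S)$. If $s'\le s$, then $\psi_{s'}(S\cup R)\le\psi_{s'}(S)$.*

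PROOF: Submodularity gives $\psi_s(S\cap R)+\psi_s(S\cup R)\le\psi_s(S)+\psi_s(R)$. Both terms on the left are at least $\psi_s(R)$, so both are at most $\psi_s(S)$. Adding the linear function with coefficients $s'-s$ preserves the required inequality in each case. ■

In particular, $\psi_s$ has a smallest minimizer $X(s)$, and $s\le s'$ implies $X(s')\subseteq X(s)$. Since the complement of $X(s)$ minimizes $\psi_{-s}$, the condition $s+s'\ge0$ implies $X(s)\cap X(s')=\emptyset$.

**Theorem 3.2** *Equation (2) holds for every closed palette.*

PROOF: Let $e$ lie on a link $(a,b)$ of $P$. If $v\in P$ is below $e$, the lowest common ancestor of $v$ and $b$ is in $P$ and is below $e$, so it is $b$. Thus the members of $P$ below $e$ are exactly those in $T_b$. It follows that the links of $P$ are edge-disjoint. An edge on no link does not separate any two members of $P$.

For a labeling $x$ into $P$, put $S_b=\{i:x_i\in T_b\}$. Comparing (4) for $x$ and for the constant labeling $t$ gives

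$$E(x)=E_0(t)+\sum_{(a,b)}F_{ab}(S_b).$$

This is at least the right side of (2).

For equality, take $S_b=X(s^{ab})$. Consecutive links $(a,b),(b,b')$ have $s^{ab}\le s^{bb'}$, so $S_{b'}\subseteq S_b$. Distinct links $(a,b),(a,b')$ leave $a$ through different children, so $s^{ab}+s^{ab'}\ge0$ and $S_b\cap S_{b'}=\emptyset$. The links whose sets contain a given pixel therefore form a downward path from $t$, possibly empty. Labeling the pixel with the end of this path realizes all the sets $S_b$. ■

### 3.2. Running time

Once $P$ is chosen, Theorem 2.1 finds the labeling. Use the tree on $P$ whose edges are the links. Suppose $o_i$ projects onto $\pi(a,b)$ at a fraction $\theta$ of the way from $a$ to $b$. For $v\in P$,

$$d(v,o_i)=\text{const}+(1-\theta)\,d(v,a)+\theta\,d(v,b).$$

So we give pixel $i$ the observation $a$ with weight $(1-\theta)\lambda_i$. We attach a new pixel that observes $b$, and give both it and the attaching pair the weight $\theta\lambda_i$. Minimizing over the new pixel yields the term $\theta\lambda_id(x_i,b)$.

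The tables $J$ take $O(K)$ time per link. The minimizations defining $H$ take $O(KL)$ time in total when tables are truncated at the subtree size, as in [19]. We obtain:

**Theorem 3.3** *An optimal closed palette of at most $K$ labels, and its labeling, can be found in $O\big((f(m)+K)Lk+L\log L\big)$ time.*

The faster algorithms use two further observations.

*Restricted cuts.* Suppose $s^-\le s\le s^+$, and $R^+\subseteq R^-$ minimize $\psi_{s^+}$ and $\psi_{s^-}$ respectively. By Lemma 3.1, if $S$ minimizes $\psi_s$ then so does $(S\cup R^+)\cap R^-$. We can therefore minimize $\psi_s$ by a cut on the *region* $R^-\setminus R^+$, with all other pixels fixed. The size of a region counts its pixels and their incident pairs. If each pixel lies in at most $q$ regions of a family, the family is equivalent to $q$ min cuts.

*Preprocessing.* We compute an unconstrained minimizer $x^*$, with sets $X^*_e$ as in (4). By Theorem 3.2 for the full palette, every $X_e^*$ minimizes $\psi_{s^e}$.

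In depth-first numbering, membership in $X^*_e$ or $O_{e'}$ is an interval condition on $x_i^*$ or $o_i$. A persistent search tree therefore sums a fixed per-pixel quantity over $X_e^*\cap O_{e'}$ in $O(\log L)$ time. Sorting the pixels lets us list any $X^*_e\setminus X^*_{e'}$ in time proportional to its size. Subtree sums give all the values $\mu_e$, $\mathrm{cut}(X^*_e)$ and $E_0(a)$. All this takes $O((f(m)+L)\log L)$ time.

## 4. The Chain Algorithm for Gray Levels

Now let $T$ be a path with labels $1,\dots,L$ in order, rooted at 1. We show that only a few links need to be evaluated, and that they come in batches whose optimal cuts are nested.

### 4.1. The Monge inequality

Add two artificial labels by setting $g(0,b)=E_0(b)$ and $g(a,L+1)=0$ for $1\le a,b\le L$. By (2), $E(P)$ is the sum of $g$ along the increasing sequence from 0 through $P$ to $L+1$.

**Lemma 4.1** *If $0\le a\le a'<b'\le b\le L+1$ and $(a,b)\ne(0,L+1)$, then*

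$$g(a,b')+g(a',b)\le g(a,b)+g(a',b').$$

PROOF: We may assume $a<a'$ and $b'<b$, since otherwise the two sides are equal. Let $R$ minimize $F_{a'b'}$.

First suppose $a\ge1$ and $b\le L$, and let $S$ minimize $F_{ab}$. Using $S\cup R$ for $(a,b')$ and $S\cap R$ for $(a',b)$ bounds the left side by

$$F_{aa'}(S\cup R)+\big[F_{a'b'}(S\cup R)+F_{a'b'}(S\cap R)\big]+F_{b'b}(S\cap R).$$

We have $s^{aa'}\le s^{a'b'}\le s^{b'b}$. By Lemma 3.1, the outer terms are at most $F_{aa'}(S)$ and $F_{b'b}(S)$. By submodularity, the bracket is at most $F_{a'b'}(S)+F_{a'b'}(R)$. These bounds add up to $g(a,b)+g(a',b')$.

If $a=0$, apply Lemma 3.1 with $S$ the set of all pixels. It gives $F_{b'b}(R)\le E_0(b)-E_0(b')$, so $g(a',b)\le g(a',b')+E_0(b)-E_0(b')$.

If $b=L+1$, apply it with $S=\emptyset$. It gives $F_{aa'}(R)\le0$, so $g(a,b')\le g(a',b')$. ■

The next lemma is the usual exchange argument for Monge weights [2].

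**Lemma 4.2** *Given palettes $P,Q$ of sizes $p\le q$ and an integer $j\in[p,q]$, we can construct in $O(L)$ time palettes of sizes $j$ and $p+q-j$ whose energies sum to at most $E(P)+E(Q)$. Hence $\mathrm{OPT}_j$ is convex in $j$.*

PROOF: Write the extended sequences as $a_0,\dots,a_{p+1}$ and $b_0,\dots,b_{q+1}$, and put $r=q-j$. Let $i\le p$ be the largest index with $a_i\le b_{i+r}$. Then

$$a_i\le b_{i+r}<b_{i+r+1}\le a_{i+1}.$$

Exchange the tails that follow $a_i$ and $b_{i+r}$. This gives the required sizes, and Lemma 4.1 gives the energy bound.

Adding labels cannot increase $E(P)$, so $\mathrm{OPT}_j$ is attained with exactly $j$ labels. Taking $p=j-1$ and $q=j+1$ proves convexity. ■

### 4.2. Evaluating links in chains

A *chain* is a sequence of distinct links in which both endpoints are nondecreasing. For an interval $[l,r]$ of labels, let $m_{lr}$ be the size of the region $\{i:l<x^*_i<r\}$, and put $\tau_{lr}=f(m_{lr})+r-l$.

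**Lemma 4.3** *The values of $g$ on a chain inside $[l,r]$ can be computed in $O(\tau_{lr}\log L)$ time.*

PROOF: The chain has at most $2(r-l)$ links. Their vectors $s^{ab}$ are nondecreasing along the chain, and lie between $s^{l,l+1}$ and $s^{r-1,r}$. So we may start with the bounds $R^+=\{i:x_i^*\ge r\}$ and $R^-=\{i:x_i^*>l\}$.

Find a minimizer $S$ for the middle link by a restricted cut. Recurse on the earlier links with bounds $S\subseteq R^-$, and on the later links with bounds $R^+\subseteq S$. There are $O(\log L)$ levels, and the regions at each level are disjoint. The resulting minimizers are nested.

To obtain the values, traverse the chain backward, starting from $\{i:x_i^*\ge r\}$ and inserting pixels. We update $\mathrm{cut}(S)$ at each insertion. The data part of $F_{ab}(S)$ is determined by the totals of $\lambda_i$ and $\lambda_id(1,o_i)$ over the pixels of $S$ whose observations lie in $O(1)$ intervals. The preprocessing supplies these totals for the starting set, and a search tree keyed by $o_i$ supplies them for the inserted pixels. Each insertion or query in these trees takes $O(\log L)$ time. ■

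**Lemma 4.4** *Let $I,I'\subseteq[l,r]$ be intervals with $\min I<\min I'$, and let numbers $y(a)$ be given for $a\in I$. In $O(\tau_{lr}\log^2L)$ time we can compute, for all $b\in I'$,*

$$\min_{a\in I,\ a<b}\big(y(a)+g(a,b)\big).$$

PROOF: Let $\alpha(b)$ be the smallest minimizer. It is nondecreasing in $b$. Indeed, if $b'<b$ and $a=\alpha(b)<a'=\alpha(b')$, then

$$y(a)+g(a,b')>y(a')+g(a',b')\quad\text{and}\quad y(a')+g(a',b)\ge y(a)+g(a,b).$$

The sum of these inequalities contradicts Lemma 4.1.

We run the divide-and-conquer search for monotone matrices [1] in $O(\log L)$ rounds. A round processes the midpoint $b$ of every maximal unprocessed subinterval of $I'$. It tests only those $a<b$ that lie between the values of $\alpha$ at the adjacent processed labels, using the ends of $I$ where there is no such label. Sorted by $b$ and then by $a$, the links tested in one round form a chain. Lemma 4.3 evaluates them together. ■

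### 4.3. Running time

**Theorem 4.5** *On a path, a minimum-energy labeling with at most $K$ distinct labels can be found in $O(K(f(m)+L)\log^2L)$ time. If all weights and lengths are integers, it can also be found in $O((f(m)+L)\log^3L\log U)$ time, where $U=2+\mathrm{OPT}_1$.*

PROOF: Let $y_j(b)$ be the least energy of a palette with at most $j$ labels whose last label is $b$. Then $y_1=E_0$ and

$$y_{j+1}(b)=\min\Big\{y_j(b),\ \min_{a<b}\big(y_j(a)+g(a,b)\big)\Big\}.$$

Applying Lemma 4.4 a total of $K-1$ times gives the first bound.

For the second bound, we first minimize $E(P)+h|P|$ for a given price $h$. The recurrence is

$$z(b)=h+\min\Big\{E_0(b),\ \min_{a<b}\big(z(a)+g(a,b)\big)\Big\}.$$

To process an interval, process its left half, pass those values to the right half with Lemma 4.4, and then process the right half. Intervals at the same recursion depth have disjoint regions. The total time is $O((f(m)+L)\log^3L)$.

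We now search over prices, following [2]. The sequence $\mathrm{OPT}_j$ is convex and integral, so for half-integral $h$ the optimal size $j(h)$ is unique. At $h=1/2$ we obtain an unconstrained optimum, and we are done if $j(1/2)\le K$. Otherwise, since $j(U+1/2)=1$, binary search finds an integer $v$ with

$$p=j(v+\tfrac12)\le K<j(v-\tfrac12)=q.$$

Between $p$ and $q$, the sequence $\mathrm{OPT}_j$ has constant slope $-v$. Lemma 4.2 gives palettes of sizes $K$ and $p+q-K$ with total energy at most

$$\mathrm{OPT}_p+\mathrm{OPT}_q=\mathrm{OPT}_K+\mathrm{OPT}_{p+q-K}.$$

Both are therefore optimal. ■

### 4.4. Squared data terms

The failure of denoising followed by clustering in section 1.2 depends on the data term. Consider real labels, weights $\lambda_i>0$, and

$$Q(x)=\sum_i\lambda_i(x_i-o_i)^2+\sum_{(i,j)\in\mathcal N}\lambda_{ij}|x_i-x_j|.$$

With a budget of $K$ values, this is a graph version of the model in [18]. Thresholding the minimizer of $Q$ is known to solve problems with fixed levels [7], and is used for segmentation [6]. The same idea also determines the best levels.

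**Proposition 4.6** *Let $u$ minimize $Q$. An optimal $\lambda$-weighted $K$-means quantization of the values $u_i$ minimizes $Q$ among real vectors with at most $K$ distinct values.*

PROOF: By optimality of $u$, there are subgradients $z_{ij}\in[-1,1]$ of $|\cdot|$ at $u_i-u_j$ such that $u$ still minimizes $Q$ after each $|x_i-x_j|$ is replaced by $z_{ij}(x_i-x_j)$. Therefore

$$Q(x)\ge Q(u)+\sum_i\lambda_i(x_i-u_i)^2.$$

Equality holds whenever $x_i$ is a nondecreasing function of $u_i$. Rounding to the nearest of the optimal centers, with ties broken downward, is such a function, and it minimizes the right side. ■

## 5. The Rounding Algorithm for Arbitrary Trees

In a branching tree, links into different subtrees do not form chains. Instead, we round the cut problem of each link so that many links share the same rounded problem. We solve each rounded problem once, run (3) on the estimated values, and compute the labeling as in section 3.2.

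Assume the $\lambda_i$ are integers with sum $\Lambda\ge2$. Let $0<\varepsilon\le1$, and put $\eta=1/\lceil33/\varepsilon\rceil$ and $M=4/\eta^2$.

### 5.1. Rounding a link

A *scale* is a power of two $\delta\in[1,\Lambda]$. At scale $\delta$, the *level* of an edge is $\ell(e)=\lfloor\mu_e/\delta\rfloor$. If pairwise incomparable edges lie below $e$, their levels sum to at most $\ell(e)$.

An edge of positive level thus has at most one child edge of the same level, and in that case its other child edges have level 0. So the edges of positive level split into maximal downward paths of constant level, which we call *segments*. If $e$ belongs to a segment with lowest edge $e'$, put $\widetilde O_e=O_{e'}$. If $e$ has level 0, put $\widetilde O_e=\emptyset$. In both cases,

$$\lambda(O_e\,\triangle\,\widetilde O_e)\le\delta-1.\tag{5}$$

Fix a link $(a,b)$. Give each edge of its path the mass $p_e=w_e/d(a,b)$, and define

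$$\bar\phi=\sum_ep_e\phi_{O_e},\qquad c(a,b)=d(a,b)\min\bar\phi=g(a,b)+\sum_ew_e\mu_e.$$

Here and below, sums run over $\pi(a,b)$. We approximate the non-negative quantity $c(a,b)$.

Choose a median edge $e^\circ$, so that the edges at or above it, and those at or below it, each have mass at least $1/2$. Put

$$\Delta_e=|\mu_e-\mu_{e^\circ}|,\qquad\sigma=\sum_ep_e\Delta_e.$$

Use the largest scale $\delta\le\max(1,\eta\sigma)$. Then $\delta-1\le\eta\sigma<2\delta$.

Call $e$ *near* if $\Delta_e\le\sigma/\eta$. The other edges have total mass at most $\eta$, by Markov's inequality. The near edges form a subpath on which levels differ by at most $M$.

Let $A$ and $Z$ be the first and last segments that this subpath meets. Divide the near edges into four groups, some of which may be empty:

1. those in $A$;
2. those in segments strictly between $A$ and $Z$;
3. those in $Z$, if $Z\ne A$;
4. those of level 0.

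Scale the masses in each group by a common factor, so that the group's total is rounded down to a multiple of $\eta$. Call the new masses $p'_e$, and set $p'_e=0$ on edges that are not near. At most $5\eta$ of the mass is lost. Our estimate is

$$\hat c(a,b)=d(a,b)\big(\min\tilde\phi+\kappa\big),\qquad\tilde\phi=\sum_ep'_e\phi_{\widetilde O_e},\qquad\kappa=\sum_e(p_e-p'_e)\Delta_e.$$

If the near edges meet no segment, then $\min\tilde\phi=0$ and no cut is needed. Otherwise, the segments strictly between $A$ and $Z$ are traversed completely. So $\tilde\phi$ is determined by its *signature*, which consists of $\delta$, $A$, $Z$ and the four rounded masses. These masses are multiples of $\eta$ with sum in $[1-5\eta,1]$. Each triple $(\delta,A,Z)$ therefore has $O(\eta^{-3})$ signatures.

### 5.2. Proof of correctness

**Lemma 5.1** *For every link, $|\hat c(a,b)-c(a,b)|\le11\eta\,c(a,b)$.*

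PROOF: Write $O^\circ=O_{e^\circ}$. For each pixel $i$, let $q_i$ be the mass of the edges $e$ with $i\in O_e\triangle O^\circ$. The sets $O_e$ are nested and $e^\circ$ is a median, so $q_i\le1/2$. Nesting also gives $\Delta_e=\lambda(O_e\triangle O^\circ)$, so $\sigma=\sum_i\lambda_iq_i$.

Fix any set $S$. Pixel $i$ contributes $\lambda_i(1-q_i)$ to $\bar\phi(S)$ if $i\in S\triangle O^\circ$, and $\lambda_iq_i$ otherwise. Hence

$$\sigma\le\bar\phi(S),\qquad\phi_{O^\circ}(S)\le2\bar\phi(S).$$

The triangle inequality for symmetric differences, together with (5), gives

$$|\phi_{O_e}(S)-\Delta_e|\le\phi_{O^\circ}(S),\qquad|\phi_{O_e}(S)-\phi_{\widetilde O_e}(S)|\le\eta\sigma.$$

Apply the first bound to the lost mass and the second to the retained mass. We get

$$|\bar\phi(S)-\tilde\phi(S)-\kappa|\le5\eta\cdot2\bar\phi(S)+\eta\sigma\le11\eta\,\bar\phi(S).$$

Since this holds for every $S$, it holds for the minima. ■

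Let $\hat E(P)$ be the result of replacing $g$ by $g+\hat c-c$ in (2). The links of a closed palette are edge-disjoint, the set $X_e$ is constant along each link, and all terms of (4) are non-negative. Thus the values $c(a,b)$ of its links sum to at most $E(P)$. By Lemma 5.1,

$$|\hat E(P)-E(P)|\le11\eta\,E(P).$$

The palette that minimizes $\hat E$ has energy at most

$$\frac{1+11\eta}{1-11\eta}\,\mathrm{OPT}_K\le(1+\varepsilon)\,\mathrm{OPT}_K.$$

### 5.3. Running time

There may still be many signatures, but each pixel takes part in few of their cuts. Fix a scale, and identify each segment with its lowest edge. Call $(A,Z)$ *admissible* if $Z$ is at or below $A$ and $\ell(Z)\ge\ell(A)-M$. Call $A$ *high* if $\ell(A)>2M$, and *low* otherwise.

Up to a positive factor and an additive constant, $\tilde\phi$ is a function $\psi_s$ with $s^A\le s\le(\lambda_1,\dots,\lambda_n)$. The empty set is a minimizer for the last vector. So for low $A$ we use a restricted cut with region $X^*_A$.

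For high $A$, no near edge has level 0. Then $s\le s^Z$, and we use the region $X^*_A\setminus X^*_Z$.

**Lemma 5.2** *At each scale, every segment is the first member of $O(M)$ admissible pairs, and every pixel lies in the regions of $O(M^2)$ admissible pairs.*

PROOF: Segments form a forest in which levels strictly decrease downward, and the levels of the children sum to at most that of the parent. By induction, at most $2\ell(A)-1$ segments lie at or below $A$. This proves the first claim for low $A$.

For high $A$, two incomparable partners would give $2(\ell(A)-M)\le\ell(A)$, which is false. Its partners therefore lie on one path, and there are at most $M+1$ of them.

It remains to show that a pixel $i$ is involved with only $O(M)$ first members. All of them lie on the path from the root to $x^*_i$, so they have distinct levels. At most $2M$ are low.

Let $A$ be the highest high segment for which $i\in X^*_A\setminus X^*_Z$ with $(A,Z)$ admissible. Consider a segment $A'$ above $x_i^*$ with $\ell(A')<\ell(A)-M$. It is not at or above $Z$, because its level is too small. It is not below $Z$, because $x_i^*$ is not. So $A'$ and $Z$ are incomparable, and

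$$\ell(A')\le\ell(A)-\ell(Z)\le M.$$

Thus $A'$ is low. The high segments involving $i$ all have levels in $[\ell(A)-M,\ell(A)]$, so there are at most $M+1$ of them. ■

**Theorem 5.3** *Suppose the $\lambda_i$ are integers with sum $\Lambda\ge2$, and $0<\varepsilon\le1$. On any tree, we can find a closed palette of at most $K$ labels and a labeling into it of energy at most $(1+\varepsilon)\mathrm{OPT}_K$, using the equivalent of $O(\log L+\varepsilon^{-7}\log\Lambda)$ min cuts. The remaining time is*

$$(2/\varepsilon)^{O(1)}(m+L)\log L\log\Lambda+O\big((K+\log L)Lk\big).$$

PROOF: By Lemma 5.2, each pixel takes part in $O(M^2\eta^{-3})=O(\varepsilon^{-7})$ cuts at each of $O(\log\Lambda)$ scales. The preprocessing and the final labeling add the equivalent of $O(\log L)$ cuts.

Each scale has $O(LM\eta^{-3})$ signatures. Each function $\tilde\phi$ combines $O(M)$ distinct functions $\phi_O$, so its coefficients take $O(M)$ time per pixel of its region. Its value on the pixels fixed inside the cut, namely $X_Z^*$ or $\emptyset$, takes $O(M)$ of the range queries from section 3.2.

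Finally, traverse $T$ depth-first, keeping prefix sums of $w_e$ and $w_e\mu_e$ along the current root path. Since $\mu_e$ is monotone on this path, $O(1)$ binary searches give the median edge, $\sigma$, the signature and $\kappa$ of a link. This takes $O(\log L)$ time per link. The dynamic program takes $O(KLk)$ time. ■

## 6. Lower Bounds

We first show that some condition on palettes is needed.

**Proposition 6.1** *Unless P = NP, minimizing $E(P)$ over all palettes of at most three labels has no polynomial-time approximation scheme, even when $T$ is a star with three leaves.*

PROOF: Minimum three-terminal cut is MAX SNP-hard [9]. Use its graph as the neighborhood system, and give the star unit edges. Let the terminals observe the three leaves with prohibitively large weights, and give all other pixels weight 0. The palette must consist of the three leaves. The energy of a labeling that respects the terminals is twice the weight of its cut. ■

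Next we show that the speed of section 5 cannot be combined with exactness. In the Orthogonal Vectors problem, we are given lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^D$ and ask whether some $u\in\mathcal A$ and $v\in\mathcal B$ are orthogonal. Under SETH, for every $\gamma>0$ there is a constant $C$ such that the case $D=C\log N$ cannot be solved in $O(N^{2-\gamma})$ time [20, 16]. Our reduction passes through counting reachable vertices, whose hardness was shown by Borassi [4].

**Theorem 6.2** *Under SETH, no algorithm computes $\mathrm{OPT}_5$ on general neighborhood systems in $O((m+L)^{2-\gamma})$ time for any $\gamma>0$. This holds for polynomially bounded integer inputs and trees of depth $O(\log L)$ with at most three children per node.*

PROOF: By repeating vectors, assume $N=2^h\ge2$. Put $G=2h+1$ and $B=N+1$.

*The tree.* The root $r$ has one child $c$, at distance $h+1$. Below $c$ is a complete binary tree of height $h$ with unit edges. Its leaves are identified with the entries $u$ of $\mathcal A$, so $d(r,u)=G$. Each $u$ is given three children, called *far leaves*, at a distance $W$ fixed below. Thus $L=5N$.

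*The pixels.* An *anchor* pixel observes $r$ with weight $3NW$. Each far leaf is observed by an isolated pixel of weight 1.

The remaining *core* pixels are the vertices of a directed graph. There is a vertex $q_u$ for each $u\in\mathcal A$, a vertex $y_j$ for each coordinate, and a vertex $p_v$ for each $v\in\mathcal B$. There are arcs $q_u\to y_j$ when $u_j=1$, and $y_j\to p_v$ when $v_j=1$. Each arc becomes a neighbor pair of weight $N$.

Let $\beta_i$ be $N$ times the out-degree minus the in-degree of $i$, plus 1 if $i$ is some $p_v$. For every set $S$ of core pixels,

$$\Phi(S):=\sum_{i\in S}\beta_i+N\cdot\#\{\text{arcs with exactly one end in }S\}=\#\{v:p_v\in S\}+2N\cdot\#\{\text{arcs leaving }S\}.$$

A pixel $i$ of the form $y_j$ or $p_v$ observes $r$ with weight $\beta_i$ if $\beta_i\ge0$. Otherwise it observes $c$ with weight $G|\beta_i|$. In both cases $s_i^{ru}=\beta_i$ for every $u$.

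The pixel $q_u$ observes $u$ with weight $BG$. It is joined to the anchor with weight $\beta_{q_u}+B(G-1)$.

*The optimal palette.* Let $Y$ be the energy of the core pixels when they and the anchor are all labeled $r$. It does not depend on $W$. Take $W=Y+3NG+1$.

Let $P_u$ consist of $r$, $u$ and the three children of $u$. This palette is closed, and

$$E(P_u)\le(3N-3)(W+G)+Y<(3N-2)W.$$

Moving the anchor from $r$, or using at most two far leaves, costs at least $(3N-2)W$. An optimal palette therefore contains $r$ and three far leaves. The pairwise lowest common ancestors of these leaves differ from $r$, and only one more label is available, so they coincide. Only the nodes $u$ have three children. Hence the palette is some $P_u$.

*Its energy.* In an optimal labeling into $P_u$ the anchor takes $r$. We may assume that core pixels take only $r$ and $u$, since moving them all from the far leaves to $u$ increases no term. By symmetry, the isolated pixels contribute an amount independent of $u$.

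If $S$ is the set of core pixels labeled $u$, the rest of the energy is $Y+G\,\psi_{s^{ru}}(S)$. Counting its pair with the anchor, the pixel $q_u$ has coefficient $\beta_{q_u}-B$ in $\psi_{s^{ru}}$. Any other $q_{u'}$ has coefficient

$$\beta_{q_{u'}}+B\big(d(u,u')-1\big)\ge\beta_{q_{u'}}.$$

Consequently $\psi_{s^{ru}}(S)\ge\Phi(S)-B\cdot[q_u\in S]$, with equality if $S$ contains no other $q_{u'}$.

Let $\rho(u)\le N$ count the entries of $\mathcal B$ that are not orthogonal to $u$. The set reachable from $q_u$ contains no other $q_{u'}$ and has $\Phi=\rho(u)$. Any set containing $q_u$ either includes this set or has a leaving arc, so it has $\Phi\ge\rho(u)$. Sets without $q_u$ have $\psi_{s^{ru}}\ge0$. The minimum of $\psi_{s^{ru}}$ over core sets is therefore $\rho(u)-B$, and

$$\mathrm{OPT}_5=\Gamma+G\min_u\rho(u)$$

for a number $\Gamma$ computable in linear time. An orthogonal pair exists exactly when $\min_u\rho(u)<N$. Since $m+L=O(ND)$, the theorem follows. ■

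## 7. Conclusions

A bound on the number of labels is compatible with global optimization of tree-metric energies, provided the palette is closed. For gray levels this is no restriction, and on polynomially bounded integer inputs the budget adds only polylogarithmic factors to the running time. For branching trees, SETH separates the cost of exact solutions from that of $(1+\varepsilon)$-approximate ones.

We have not implemented these algorithms, and we have not tried to optimize the exponent of $\varepsilon$. Our lower bound uses nodes with three children and a neighborhood system that is not a grid. It leaves open whether faster exact algorithms exist for binary hierarchies or for grids.
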